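# A short consistency proof, under corrected hypotheses, for the distribution estimators of a spatial Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract** García-Soidán, Menezes and Rubiños (2014) based a spatial Bootstrap on two kernel estimators, one discrete and one smoothed, of the joint distribution of a random process at $k$ sites, and outlined a proof of their consistency. We give a short and complete proof, which covers both estimators and expands none of their random denominators. The original statement needs corrections, as we show by examples. We prove mean square consistency for a mixing stationary process with a known uniformly continuous trend, a continuous target distribution, a bounded design density and a square integrable kernel. The bandwidths must yield enough matching configurations, and the sampling steps after the first must be all dense or all sparse. For bandwidths of a common order, this is exactly the original bandwidth condition. For such bandwidths, the stated order of the variance is obtained when the mixing exponent exceeds the dimension. Under further smoothness of the trend, the distribution and the design, the stated order of the bias is obtained up to a remainder of the order of the variance bound.

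**Keywords** Distribution estimation · Efron–Stein inequality · Random design · Resampling method · Spatial data

**Mathematics Subject Classification** 62G09 · 62G20 · 62M30

## 1 Introduction

An extension of the Bootstrap (Efron 1979) to spatial data has to reproduce the dependence between observations. This can be achieved by resampling blocks (Hall 1985; Lahiri and Zhu 2006) or, on a lattice, by generating values one at a time with kernel weights (Levina and Bickel 2006). García-Soidán et al. (2014), hereafter GMR, proposed a sequential scheme for irregularly placed data. It selects $k$ observed sites, one after another, so that they form an approximate translate of $k$ target sites. Their main result is the consistency of the resulting distribution estimator and of a smoothed version of it.

The argument outlined in GMR follows Hall and Patil (1994). It approximates the random denominators in turn, through nested conditional expectations, and then evaluates a sum over $2k$ indices, once for each estimator. Related kernel estimators based on pairs of sites have been studied by Li et al. (2008) and by García-Soidán and Menezes (2012). We know of no other proof for the sequential weights.

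Our aim is to replace those approximations by two observations. First, every selected configuration is close to a translate of the target, so the bias vanishes whatever the weights are. Second, the effects of deleting the sites one at a time have a small sum, because transition probabilities add up to at most one. The variance then reduces to a single count of configurations. A reflection argument, which is not needed for consistency, gives the order of the bias.

The tools are classical. Separating the locality of the weights from their dispersion goes back to Stone (1977), and classifying pairs of tuples by their common indices to Hoeffding (1948). We also use the inequality of Efron and Stein (1981) and a differentiation identity of the type in Russo (1981).

The statement in GMR is false without further conditions, so the result proved here is a corrected version. It is given in Sect. 2, while Sects. 3 and 4 explain the corrections. The proofs are in the appendices.

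## 2 Multivariate distribution estimators

Let $Z(s)=\mu(s)+Y(s)$, for $s\in\mathbb R^d$, where $\mu$ is known and $Y$ is a measurable, zero-mean, strictly stationary process. Fix $k\ge2$ distinct sites $\mathbf s=(s_1,\dots,s_k)$ and thresholds $\mathbf x=(x_1,\dots,x_k)$. We wish to estimate

$$F=F_{\mathbf s}(\mathbf x)=P(Z(s_1)\le x_1,\dots,Z(s_k)\le x_k)$$

from $Z(t_1),\dots,Z(t_n)$. For a kernel $K$ and bandwidths $h_1,\dots,h_{k-1}$, put

$$K_j(p,q)=K\left(\frac{t_q-t_p-(s_{j+1}-s_j)}{h_j}\right),\qquad P_j(p,q)=\frac{K_j(p,q)}{\sum_{l=1}^nK_j(p,l)},$$

with the convention $0/0=0$ throughout. Each tuple of indices $\mathbf i=(i_1,\dots,i_k)$ receives the weight

$$w_{\mathbf i}=K_1(i_1,i_2)\,P_2(i_2,i_3)\cdots P_{k-1}(i_{k-1},i_k)$$

and the trend-corrected values $X_{\mathbf i,j}=Z(t_{i_j})-\mu(t_{i_1}+s_j-s_1)+\mu(s_j)$. The discrete estimator is

$$\hat F=\frac TW,\qquad T=\sum_{\mathbf i}w_{\mathbf i}\xi_{\mathbf i},\qquad W=\sum_{\mathbf i}w_{\mathbf i},\qquad \xi_{\mathbf i}=\prod_{j=1}^kI_{\{X_{\mathbf i,j}\le x_j\}}.\tag{1}$$

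It coincides with the estimator $\hat F^{(2)}$ generated by the algorithm of GMR whenever that algorithm cannot meet a zero denominator; see Sect. 3. The smoothed estimator $\tilde F$ is obtained by taking instead

$$\xi_{\mathbf i}=\prod_{j=1}^k\mathcal L\left(\frac{x_j-X_{\mathbf i,j}}h\right),\qquad\mathcal L(x)=\int_{-\infty}^xL(y)\,dy.\tag{2}$$

We assume the following.

- **(H1)** $t_i=\lambda u_i$, where $\lambda\to\infty$ and the $u_i$ are independent of each other and of $Y$, with a bounded density $g_0$ on a bounded set $D_0$.
- **(H2)** $\alpha(\delta)=O(\delta^{-a})$ for some $a>0$. Here $\alpha(\delta)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events determined by $Z$ on two sets of at most $k$ sites, at distance at least $\delta$.
- **(H3)** $K$ is a symmetric, square integrable density with compact support.
- **(H4)** All $h_j\to0$ and, with $m_j=nh_j^d/\lambda^d$,
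$$N=n\prod_{j=1}^{k-1}\min(1,m_j)\to\infty.$$
Moreover, there is $c_0>0$ such that, for each $n$, the numbers $m_2,\dots,m_{k-1}$ are all at least $1/c_0$ or all at most $c_0$.
- **(H5)** $\mu$ is uniformly continuous, and $F_{\mathbf s'}(\mathbf x')$ is continuous at $(\mathbf s,\mathbf x)$.

The next condition is used only for the order of the bias.

- **(H6)** $\mu$ has bounded derivatives of first and second order, and $F_{\mathbf s'}(\mathbf x')$ is twice continuously differentiable near $(\mathbf s,\mathbf x)$. The function $\log g_0$ is Lipschitz on $D_0$, and the $\varepsilon$-neighborhood of $\partial D_0$ has volume $O(\varepsilon)$, as happens for convex $D_0$.

Write $\theta_n=\mathrm E T/\mathrm EW$ and

$$v_n=\frac1N+b_n,\qquad b_n=\begin{cases}\lambda^{-d},&a>d,\\ \lambda^{-d}\log\lambda,&a=d,\\ \lambda^{-a},&a<d.\end{cases}$$

**Theorem 1** *Under (H1)–(H5), $\hat F\to F$ in mean square. More precisely,*

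$$\theta_n\to F,\qquad \mathrm E(\hat F-\theta_n)^2=O(v_n),\qquad \mathrm E\hat F-\theta_n=O(v_n).$$

*If (H6) also holds, then $\theta_n-F=O(h_1^2+\dots+h_{k-1}^2)$, so that*

$$\mathrm{Bias}[\hat F]=O(h_1^2+\dots+h_{k-1}^2+v_n),\qquad\mathrm{Var}[\hat F]=O(v_n).$$

*For affine $\mu$, the regularity of $F_{\mathbf s'}(\mathbf x')$ in (H5) and (H6) is needed only in $\mathbf s'$.*

**Theorem 2** *Assume (H1)–(H5), let $L$ be a symmetric density with compact support and let $h\to0$. Then the conclusions of Theorem 1 hold for $\tilde F$, with $\theta_n$ computed from (2). Under (H6), the term $h^2$ is added to $h_1^2+\dots+h_{k-1}^2$.*

*Remark 1* In place of (H4), GMR require that $h_j\to0$ and

$$n^{-k}\lambda^{d(k-1)}h_1^{-d}\cdots h_{k-1}^{-d}=(nm_1\cdots m_{k-1})^{-1}\to0,\tag{3}$$

and they state the variance order $(nm_1\cdots m_{k-1})^{-1}+\lambda^{-d}$. Suppose that the ratios of the bandwidths are bounded. If $m_1\le1$, then $N\asymp nm_1\cdots m_{k-1}$. If $m_1>1$, then $N\asymp n\ge\lambda^d$ for large $n$. Hence (H4) is equivalent to their condition and, for $a>d$, $v_n$ is their variance order.

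*Remark 2* GMR do not list the boundedness of $g_0$, the conditions on $\mu$ or the design conditions in (H6). Sect. 4 shows that these cannot simply be omitted. The integral $\int K^2$ already appears in their variance formula. Their treatment of the trend is exact for affine $\mu$, and this is why we need regularity in the thresholds for other trends.

## 3 Bootstrap approaches

Let $V=\sum_{p,q}K_1(p,q)$. The algorithm of GMR draws $(i_1,i_2)$ with probability $K_1(i_1,i_2)/V$, and then draws each $i_{j+1}$ from $P_j(i_j,\cdot)$. It produces $\mathbf i$ with probability $w_{\mathbf i}/V$.

With the remaining probability $1-W/V$ it meets an empty window, that is, a zero denominator. This case is not discussed in GMR. If the draw is then restarted, the replicate $(X_{\mathbf i,1},\dots,X_{\mathbf i,k})$ has the distribution function (1). If the weights are read literally, with $0/0=0$, the estimator is $T/V$. The next result, proved in Appendix 3, shows that (H4) excludes no case in which this literal version is consistent.

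**Proposition 1** *Assume (H1)–(H3), (H5), $F>0$ and $h_j\to0$ for all $j$. Then $T/V\to F$ in probability if and only if*

$$nm_1\to\infty\qquad\text{and}\qquad m_j\to\infty\quad\text{for }2\le j\le k-1.\tag{4}$$

*In that case (H4) holds and $W/V\to1$ in probability, so every rule for handling empty windows gives a consistent estimator.*

## 4 Examples

Each example below satisfies the hypotheses of GMR. Unless otherwise stated, we take $d=1$, $k=2$, $s_j=j$, $\mu=0$, $g_0=1$ on $(0,1)$, $K$ uniform on $[-1,1]$, $\lambda=n^{1/2}$ and $h_1=n^{-1/4}$. The default process is $Y(s)=B(s+3)-B(s)$, for a two-sided Brownian motion $B$.

### 4.1 Failures of consistency

1. *Unequal bandwidths.* Take $k=3$, $\lambda=n^{1/4}$ and $h_2=n^{-2}$. Then $nm_1m_2=n^{1/4}$, so (3) holds. However, the expected number of pairs with $K_2(p,q)>0$ is $O(nm_2)=O(n^{-1/4})$. With probability tending to one, no tuple has positive weight.

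2. *Unbounded design density.* Take $g_0(u)=u^{-3/4}/4$. If $\lambda\to\infty$ and $h_1\to0$ slowly enough, the law of large numbers for U-statistics shows that $\hat F$ tends in probability to
$$\int_0^\infty\pi(t)\,I_{\{Y(t)\le x_1,\,Y(t+1)\le x_2\}}\,dt,$$
where $\pi$ is the probability density proportional to $\{t(t+1)\}^{-3/4}$. This limit is below $F/2$ with positive probability, since $Y$ can stay above $x_1$ on any bounded interval.

3. *Steep trend.* Take $\mu(s)=s^2$. In formula (6) below, $\eta_2=2(t-1)e_2$ has order $\lambda h_1\to\infty$, and its two signs are asymptotically equally likely. Thus $\mathrm E\hat F\to\frac12P(Z(s_1)\le x_1)$, which differs from $F$ for all but one value of $x_2$.

### 4.2 Failures of the stated orders

4. *Slow mixing.* Let $Y$ be the centered indicator of a union of independent intervals, with centers at a Poisson process and half-lengths having tail $(1+\delta)^{-1-a}$, where $0<a<1$. Two sites at distance $\delta$ share an interval with probability $O(\delta^{-a})$, which gives (H2). A single interval covers $(0,\lambda)$ with probability at least $c\lambda^{-a}$. On that event $\hat F=0$, for thresholds between the two values of $Y$, whereas $\mathrm E\hat F\to F>0$. So the variance is not $O(\lambda^{-1})$.

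5. *Remainder in the bias.* Take $\lambda=\log n$ and $nm_1=\log\log n$. Placing the sites one at a time gives $P(W=0)\ge(1-Cm_1)^n$, which exceeds a fixed negative power of $\log n$. Since $\mathrm E\hat F-F=-F\,P(W=0)+O(h_1)$, the bias is not $O(h_1^2)$.

6. *Rough design density.* Take $1/h_1=\pi/2+2\pi\lfloor n^{1/8}\rfloor$, so that $v_n=o(h_1^2)$. For bounded $g_0$, Taylor's formula shows that the bias is $h_1^2\{c_nq_n(g_0)+O(1)\}$, where $c_n$ has a nonzero limit and
$$q_n(g)=\frac1{h_1}\int_{-1}^1\int z\,g(u)\,g\left(u+\frac{1+h_1z}\lambda\right)du\,dz.$$
Suppose that $q_n(g_0)$ stayed bounded for every bounded density. By polarization and the uniform boundedness principle, the forms $q_n$ would be uniformly bounded on the unit ball of $L^\infty(0,1)$. But $g(u)=\cos(\lambda u/h_1)$ gives $|q_n(g)|\asymp1/h_1$. So the bias is not $O(h_1^2)$ for some bounded density.

## 5 Conclusions

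Under (H1)–(H5), the consistency of both estimators follows from the support of the weights, a deletion bound and a count of configurations. The same argument gives the order of the variance, and a reflection gives that of the bias under (H6).

We do not claim that (H6) is minimal. Nor have we settled the restarted scheme when some of $m_2,\dots,m_{k-1}$ tend to zero and others to infinity, a case in which the literal estimator is inconsistent. As in the proofs of GMR, the trend is known and the bandwidths are deterministic.

## Appendix 1: Consistency of $\hat F$

Throughout, $n$ is large and $c,C$ denote positive constants that do not depend on $n$. Let $K$ vanish outside the ball of radius $\kappa$, and put $H=\kappa(h_1+\dots+h_{k-1})$. Let $B_j(t)$ be the closed ball of radius $H$ centered at $t+s_j-s_1$. These $k$ balls are disjoint and lie within a fixed distance $R$ of $t$. The triangle inequality gives the following property.

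> (S) If $w_{\mathbf i}>0$, then $t_{i_j}\in B_j(t_{i_1})$ for all $j$, and the denominator of $P_j(i_j,i_{j+1})$ involves only sites in $B_{j+1}(t_{i_1})$.

The sites have a density $f\le C\lambda^{-d}$. Hence, for $p\ne q$ and conditionally on either $t_p$ or $t_q$,

$$\mathrm EK_j(p,q),\quad\mathrm EK_j(p,q)^2,\quad P(K_j(p,q)>0)\ \le\ Cm_j/n.\tag{5}$$

### Limit of the bias

Let $\mathbf t=(t_1,\dots,t_n)$ and $\gamma_{\mathbf i}=\mathrm E[\xi_{\mathbf i}\mid\mathbf t]$. Write $t=t_{i_1}$ and $e_j=t_{i_j}-(t+s_j-s_1)$, and let $\mathbf e_{\mathbf i}=(e_1,\dots,e_k)$. Translating $Y$ by $t-s_1$ gives

$$\gamma_{\mathbf i}=F_{\mathbf s+\mathbf e_{\mathbf i}}(\mathbf x-\boldsymbol\eta),\qquad \eta_j=[\mu(t_{i_j})-\mu(t_{i_j}-e_j)]-[\mu(s_j+e_j)-\mu(s_j)].\tag{6}$$

Note that $\boldsymbol\eta=0$ for affine $\mu$. If $w_{\mathbf i}>0$, then $|e_j|\le H$ by (S). So (H5) yields $\gamma_{\mathbf i}\to F$, uniformly over all designs and all such tuples. Since $\theta_n=\mathrm E\sum w_{\mathbf i}\gamma_{\mathbf i}/\mathrm E\sum w_{\mathbf i}$, and the denominator is positive by Lemma 2 below, we obtain $\theta_n\to F$.

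### Variance

Take $r=2$ if $m_2,\dots,m_{k-1}$ are all at least $1/c_0$, and $r=k$ otherwise. Put $M=nm_1\cdots m_{r-1}$ and, for $\mathbf p=(p_1,\dots,p_r)$,

$$A_{\mathbf p}=K_1(p_1,p_2)\prod_{j=2}^{r-1}I_{\{K_j(p_j,p_{j+1})>0\}}.$$

This vanishes unless the entries of $\mathbf p$ are distinct.

A superscript $l$ will indicate that the site $t_l$ has been deleted, with $w^l_{\mathbf i}=0$ if $l\in\mathbf i$ and $P_j^l(p,q)=0$ if $l\in\{p,q\}$. Define

$$\Delta_{\mathbf i}=\sum_{l=1}^n|w_{\mathbf i}-w_{\mathbf i}^l|.$$

The term $l=i_1$ shows that $w_{\mathbf i}\le\Delta_{\mathbf i}$. Also, $\Delta_{\mathbf i}=0$ if $w_{\mathbf i}=0$.

**Lemma 1** *For every design and every $\mathbf p$, the sum of $\Delta_{\mathbf i}$ over the tuples $\mathbf i$ that begin with $\mathbf p$ is at most $k2^{k-2}A_{\mathbf p}$.*

*Proof* For $l\notin\{p,q\}$, the definition of $P_j$ gives $P_j^l(p,q)-P_j(p,q)=P_j(p,l)P_j^l(p,q)$. Put

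$$Q_j(p,q)=P_j(p,q)+\sum_lP_j(p,l)P_j^l(p,q).$$

Then $\sum_qQ_j(p,q)\le2$, and $Q_j(p,q)=0$ when $K_j(p,q)=0$.

Let $w_{\mathbf i}>0$, and evaluate $K_1$, $P_j$ and $Q_j$ along $\mathbf i$. By (S), deleting a site outside $\mathbf i$ changes at most one factor of $w_{\mathbf i}$. Deleting one of the $k$ sites of $\mathbf i$ changes it by $w_{\mathbf i}$. Therefore,

$$\Delta_{\mathbf i}\le kw_{\mathbf i}+K_1\sum_{j=2}^{k-1}(Q_j-P_j)\prod_{j'\ne j}P_{j'}\le kK_1\prod_{j=2}^{k-1}Q_j.$$

Sum over $i_k,\dots,i_{r+1}$, in this order, and bound each remaining $Q_j$ by $2I_{\{K_j>0\}}$. ∎

**Lemma 2** *With $\beta(y)=(1+|y|)^{-a}$, one has*

$$\mathrm EW\ge cM\qquad\text{and}\qquad\mathrm E\sum_{\mathbf p,\mathbf q}A_{\mathbf p}A_{\mathbf q}\,\beta(t_{p_1}-t_{q_1})\le CM^2v_n.$$

*Proof* Write $u_{j+1}=u_j+(s_{j+1}-s_j+h_jz_j)/\lambda$, so that $du_{j+1}=(m_j/n)\,dz_j$, and let $\bar g_j=\int K(z_j)g_0(u_{j+1})\,dz_j\le C$. Given $t_1,\dots,t_k$ with $w_{(1,\dots,k)}>0$, the denominator of $P_j(j,j+1)$ has mean at most $K(z_j)+m_j\bar g_j$, by (S). Jensen's inequality for the convex function $\prod_j1/y_j$ gives

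$$\frac{\mathrm EW}{nm_1}\ge(1-o(1))\iint K(z_1)g_0(u_1)g_0(u_2)\prod_{j=2}^{k-1}\frac{m_jK(z_j)g_0(u_{j+1})}{K(z_j)+m_j\bar g_j}\,du_1\,d\mathbf z.\tag{7}$$

The $j$-th fraction is at least $c\min(1,m_j)\min(1,K(z_j))\,g_0(u_{j+1})$. Since $g_0$ is bounded and translation is continuous in $L^1$, we have $\int\prod_{j=1}^kg_0(u_j)\,du_1\to\int g_0^k>0$, uniformly for bounded $\mathbf z$. Thus $\mathrm EW\ge cnm_1\prod_{j\ge2}\min(1,m_j)\ge cM$, by the choice of $r$.

For the second bound, consider first disjoint $\mathbf p$ and $\mathbf q$. Integrate out all their sites except $t_{p_1}$ and $t_{q_1}$, from the last one backwards, by means of (5). These pairs contribute at most

$$CM^2\,\mathrm E\beta(t_1-t_2)\le CM^2\lambda^{-d}\int_{|y|\le C\lambda}\beta(y)\,dy\le CM^2b_n.$$

For the other pairs, use $\beta\le1$ and $2A_{\mathbf p}A_{\mathbf q}\le A_{\mathbf p}^2I_{\{A_{\mathbf q}>0\}}+A_{\mathbf q}^2I_{\{A_{\mathbf p}>0\}}$. By symmetry, it suffices to treat the first term. Fix one of the finitely many patterns of coincidences, and one entry of $\mathbf q$ that belongs to $\mathbf p$. For each entry of $\mathbf q$ outside $\mathbf p$, keep only the constraint $K_j>0$ that links it to its neighbor in the direction of the fixed entry.

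Now sum and integrate out these entries, starting from the ends of $\mathbf q$. By (5), each gives a factor $Cm_j$, with a different $j<r$ each time. What remains is $\mathrm E\sum_{\mathbf p}A_{\mathbf p}^2\le CM$. So these pairs contribute at most $CM\prod_{j<r}\max(1,m_j)\le CM^2/N$. ∎

We can now bound both terms of

$$\mathrm{Var}\,T=\mathrm E\,\mathrm{Var}[T\mid\mathbf t]+\mathrm{Var}\,G,\qquad G=\sum_{\mathbf i}w_{\mathbf i}\gamma_{\mathbf i},$$

by the same sum. For tuples of positive weight, (S), (H2) and the identity $\xi=\int_0^1I_{\{\xi>y\}}dy$ give

$$|\mathrm{Cov}[\xi_{\mathbf i},\xi_{\mathbf i'}\mid\mathbf t]|\le C\beta(t_{i_1}-t_{i_1'}).$$

For the second term we use the Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1). It states that $\mathrm{Var}\,G\le\sum_l\mathrm E(G-G^l)^2$, for square integrable functions $G,G^l$ of independent variables $t_1,\dots,t_n$ such that $G^l$ does not depend on $t_l$. Take $G^l=\sum w_{\mathbf i}^l\gamma_{\mathbf i}$. By (S), one site can affect both $w_{\mathbf i}$ and $w_{\mathbf i'}$ only if $|t_{i_1}-t_{i_1'}|\le2R$. Hence,

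$$\sum_l(G-G^l)^2\le\sum_{\mathbf i,\mathbf i'}\Delta_{\mathbf i}\Delta_{\mathbf i'}I_{\{|t_{i_1}-t_{i_1'}|\le2R\}}.$$

Since $w_{\mathbf i}\le\Delta_{\mathbf i}$, Lemmas 1 and 2 yield

$$\mathrm{Var}\,T\le C\,\mathrm E\sum_{\mathbf i,\mathbf i'}\Delta_{\mathbf i}\Delta_{\mathbf i'}\,\beta(t_{i_1}-t_{i_1'})\le Cv_n(\mathrm EW)^2.\tag{8}$$

The same bound holds for $\mathrm{Var}\,W$, on taking $\xi_{\mathbf i}=1$.

Finally, $T=\hat FW$ even when $W=0$, so that

$$(\hat F-\theta_n)\,\mathrm EW=(T-\mathrm ET)-\hat F\,(W-\mathrm EW).$$

As $0\le\hat F\le1$, this gives $\mathrm E(\hat F-\theta_n)^2\le Cv_n$. Taking expectations in the same identity gives $|\mathrm E\hat F-\theta_n|=|\mathrm{Cov}[\hat F,W]|/\mathrm EW\le Cv_n$. The proof of consistency is complete.

### Order of the bias

Assume (H6). For $w_{\mathbf i}>0$, Taylor's formula in (6) gives, uniformly,

$$\gamma_{\mathbf i}=F+\ell(t_{i_1})\cdot\mathbf e_{\mathbf i}+O(H^2),\tag{9}$$

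where $\ell$ is a bounded function. With $\tau=\sum_{\mathbf i:\,i_1=1}w_{\mathbf i}\mathbf e_{\mathbf i}$, it follows that

$$\theta_n-F=\frac{n\,\mathrm E[\ell(t_1)\cdot\tau]}{\mathrm EW}+O(H^2).$$

By Lemma 2, it suffices to show that $\mathrm E\,|\mathrm E[\tau\mid t_1]|\le CH^2M/n$.

Fix $t_1$. Let $\sigma$ reflect each ball $B_j(t_1)$ through its center and leave all other points fixed. By (S) and the symmetry of $K$, applying $\sigma$ to the sites preserves each $w_{\mathbf i}$ with $i_1=1$, and changes the sign of $\mathbf e_{\mathbf i}$ when $w_{\mathbf i}>0$.

Let $\mathrm E_\varepsilon$ denote expectation when $t_2,\dots,t_n$ are independent with density $f_\varepsilon=(1-\varepsilon)f+\varepsilon f\circ\sigma$, for $0\le\varepsilon\le1$. We have just seen that $\mathrm E_1\tau=-\mathrm E_0\tau$. Since $f_\varepsilon\le C\lambda^{-d}$, Lemma 1 and (5) give

$$\mathrm E_\varepsilon\sum_{\mathbf i:\,i_1=1}\Delta_{\mathbf i}\le CM/n.\tag{10}$$

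The values of $t_1$ for which some ball meets $\partial(\lambda D_0)$ have probability $O(H/\lambda)$. For these values, $|\mathrm E_0\tau|\le CHM/n$ by (10).

For all other values, the function $\psi=(f\circ\sigma-f)/f_\varepsilon$ satisfies $|\psi|\le CH/\lambda$, by (H6). Moreover, $\mathrm E_\varepsilon\psi(t_l)=0$, and $\tau^l=\sum_{\mathbf i:\,i_1=1}w^l_{\mathbf i}\mathbf e_{\mathbf i}$ does not depend on $t_l$. Differentiating the product density and using (10), we get

$$\left|\frac d{d\varepsilon}\mathrm E_\varepsilon\tau\right|=\left|\sum_{l=2}^n\mathrm E_\varepsilon[\psi(t_l)(\tau-\tau^l)]\right|\le\frac{CH^2M}{\lambda n}.$$

The same bound therefore holds for $2|\mathrm E_0\tau|=|\mathrm E_1\tau-\mathrm E_0\tau|$. Both cases contribute $O(H^2M/(\lambda n))$, which proves Theorem 1. ∎

*Remark 3* GMR also introduce the weights $w_{\mathbf i}=\prod_jK_j(i_j,i_{j+1})$. After normalization, these are what one obtains by summing each denominator over both of its indices. Theorems 1 and 2 hold for them without the last sentence of (H4). Indeed, take $r=k$ and $A_{\mathbf p}=w_{\mathbf p}$. Then $\Delta_{\mathbf i}=kw_{\mathbf i}$, Jensen's inequality is unnecessary, and the rest of the proof is unchanged.

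## Appendix 2: Consistency of $\tilde F$

The variance argument used only that $\xi_{\mathbf i}$ is a function, with values in $[0,1]$, of the sites of $\mathbf i$ and the observations at them. It therefore applies to (2). Since $\mathcal L((x-X)/h)=\int I_{\{X\le x-hy\}}L(y)\,dy$, formula (6) becomes

$$\gamma_{\mathbf i}=\int F_{\mathbf s+\mathbf e_{\mathbf i}}(\mathbf x-\boldsymbol\eta-h\mathbf y)\prod_{j=1}^kL(y_j)\,d\mathbf y.$$

Under (H5), this again tends uniformly to $F$. Under (H6), expansion (9) holds with remainder $O(H^2+h^2)$, because $\int yL(y)\,dy=0$. The linear term is the same as before, and Theorem 2 follows. ∎

## Appendix 3: Proof of Proposition 1

The sum $V$ is the case $k=2$ of $W$. Hence, if $nm_1\to\infty$, then $V/\mathrm EV\to1$ in mean square by (8), and $\mathrm EV\sim nm_1\int g_0^2$.

Assume (4), which clearly implies (H4). In (7), each $g_0(u_j)$ and each $\bar g_j$ tends to $g_0(u_1)$ in measure on bounded sets, by the continuity of translation in $L^1$. Fatou's lemma gives $\liminf\mathrm EW/(nm_1)\ge\int g_0^2$. Since $W\le V$, we obtain $\mathrm E(V-W)=o(\mathrm EV)$. Thus $W/V\to1$ and $T/V=(W/V)\hat F\to F$ in probability. Any rule for empty windows changes $T/V$ by at most $1-W/V$.

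Conversely, suppose that $nm_1$ is bounded along a subsequence. Placing the sites one at a time and using (5), we find $P(V=0)\ge(1-Cm_1)^n\ge c$. So $T/V$ is not consistent.

Suppose finally that $nm_1\to\infty$, but that some $m_j$ with $j\ge2$ is bounded along a subsequence. Condition on $t_1$ and on the labels and positions of the sites in $B_2(t_1),\dots,B_j(t_1)$. This determines the weights of the partial tuples $(1,i_2,\dots,i_j)$. The remaining sites are independent, with density at most $2f$. So the next window of each such tuple is empty with conditional probability at least $(1-Cm_j/n)^n\ge c$.

It follows that $\mathrm EW\le(1-c)\mathrm EV$, and hence $\mathrm E[W/V]\le1-c+o(1)$. Since $\gamma_{\mathbf i}\to F$ uniformly, $\mathrm E[T/V]\le(1-c)F+o(1)$. As $T/V$ is bounded and $F>0$, it cannot tend to $F$ in probability. ∎
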